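\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\mbox{\rm Var}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof}: }

\begin{document}

\begin{center}
{\LARGE \bf The Fastest Rate of Normal Approximation for the Matching Test with I.I.D.\ Data and a Bounded Proximity Function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}
{\footnotesize
\noindent {\sc Summary -}
The permutation test for matching compares the total proximity of a given pairing of $n$ observations with that of a random pairing. For i.i.d.\ observations and a fixed bounded, non-additive proximity function, we show that the expected Kolmogorov distance of the standardized permutation distribution from the normal is eventually at least an absolute constant times $n^{-2}$. We also construct a proximity function which attains this order. Under a Cram\'er condition the exact order is always one of $n^{-1/2}$, $n^{-1}$, $n^{-3/2}$ and $n^{-2}$. In contrast, deterministic bounded arrays with variance of order $n$ can beat any given polynomial rate, though no sequence of such arrays beats all of them.
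}

\section{Introduction}

Goldstein and Rinott (2003) proposed a test of whether observations that come in pairs are more alike within pairs than across them. One chooses a proximity function $c$, sums it over the given pairs, and refers the sum to its distribution over all pairings of the same data. They approximate this permutation distribution by the normal, with an error of order at most $n^{-1/2}$ in the bounded, nondegenerate case. The true error depends on the choice of $c$, as the following examples show. The rates quoted are proved in Section 3.

{\bf Example 1.} Let the observations be independent and uniform on $[0,1]$, and let $c(x,y)=-|x-y|$. The permutation distribution is skewed to the right, and the error has exact order $n^{-1/2}$.

{\bf Example 2.} Let the observations be independent uniform angles, and let $c(x,y)=\cos(x-y)$. The leading term of the skewness vanishes, and the error has exact order $n^{-1}$.

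{\bf Example 3.} For the same observations, add $t\{\cos 3(x-y)+\cos 5(x-y)\}$ to the proximity function. For a suitable $t\in(0,1)$ the leading term of the fourth cumulant also vanishes, and the error has exact order $n^{-3/2}$.

It is natural to expect that this can be continued. For a sum of i.i.d.\ bounded variables with a density, each further normal moment that is matched gains a factor $n^{-1/2}$, and unconditionally the test statistic is such a sum. We show that for the permutation distribution exactly one more step is possible.

Let $n\ge4$ be even, and let $\pi$ be uniform over the set $\Pi_n$ of involutions of $\{1,\dots,n\}$ without fixed points. For a symmetric array $e_{ij}$ with zero diagonal put
$$
U=\sum_{i=1}^n e_{i\pi(i)},\qquad W=\frac{U-E_\pi U}{\sqrt{\var_\pi U}},\qquad
\delta=\sup_w|P_\pi(W\le w)-\Phi(w)|,
$$
with $\delta=1$ if the variance is zero. The subscript $\pi$ means that the array is held fixed. In the test $e_{ij}=c(X_i,X_j)$ for $i\neq j$. Then $\delta$ is a function of the data, namely the largest error made when an exact $p$-value is replaced by a normal one. We write $P$ and $E$ for probability and expectation over the data.

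Earlier work concerns mainly upper bounds. For $\Pi_n$, Goldstein (2005) gave a bound by zero biasing, and Ghosh (2009) a bound in terms of third moments. Ghosh also showed that $n^{-1/2}$ cannot be improved uniformly over bounded arrays, which is a statement about the worst array. For $\pi$ uniform over all permutations see Bolthausen (1984), Chen and Fang (2015) and Roos (2022). Corrections by higher cumulants appear in Bickel and van Zwet (1978) for two-sample problems, and in Liu, Liu and Lu (2026) for moderate deviations. The results closest in spirit to ours concern independent summands: Hall and Barbour (1984) reversed the Berry--Esseen inequality, and Klartag and Sodin (2012) showed that a good choice of weights improves the rate to $n^{-1}$. We know of no earlier determination of the best possible rate for the matching test.

In Theorems \ref{main} and \ref{rates}, $X_1,X_2,\dots$ are i.i.d.\ with law $\mu$ on an arbitrary measurable space, $c$ is bounded, measurable and symmetric, and neither $\mu$ nor $c$ depends on $n$. We assume that $c$ is {\em non-additive}, meaning that
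\begin{equation}\label{h}
h(x,y)=c(x,y)-Ec(x,X_1)-Ec(X_1,y)+Ec(X_1,X_2)
\end{equation}
is not almost everywhere zero. Otherwise $U$ does not depend on $\pi$. Let $\T=\mathbb{R}/2\pi\mathbb{Z}$.

\begin{theorem}\label{main}
{\rm (a)} There is an absolute constant $a_0>0$ such that, for every $\mu$ and every bounded non-additive $c$,
$$
\liminf_{n\to\infty}n^2E\delta\ge a_0
\qquad\mbox{and}\qquad
\lim_{\eps\downarrow0}\limsup_{n\to\infty}P(\delta\le\eps n^{-2})=0 .
$$
{\rm (b)} There is a bounded even function $f$ on $\T$ such that $E\delta=O(n^{-2})$ when $\mu$ is uniform on $\T$ and $c(x,y)=f(x-y)$.
\end{theorem}

The reason for (a) is that the third and fourth permutation cumulants of $U$ cannot both tend to zero; see (\ref{idc}) below. The function in (b) solves a cubic convolution equation. It has jumps, and is not proposed for practical use.

For the next result, consider the effect of switching partners between two pairs,
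$$
\Delta=c(X_1,X_2)+c(X_3,X_4)-c(X_1,X_3)-c(X_2,X_4).
$$
Cram\'er's condition for $\Delta$ is
\begin{equation}\label{cramer}
\limsup_{|t|\to\infty}|Ee^{it\Delta}|<1 .
\end{equation}
It holds whenever the law of $\Delta$ has a nonzero absolutely continuous component. Call $c$ {\em positive definite} if $E\,c(X_1,X_2)\psi(X_1)\psi(X_2)\ge0$ for all nonzero $\psi\in L^2(\mu)$ of mean zero, and {\em strictly} so if the inequality is always strict.

\begin{theorem}\label{rates}
If $c$ is bounded and {\rm (\ref{cramer})} holds, then $E\delta\asymp n^{-\gamma}$ for some $\gamma\in\{1/2,1,3/2,2\}$, and all four values occur. If in addition $c$ is positive definite then $\gamma\le3/2$, and equality is possible. If $c$ is strictly positive definite and $\dim L^2(\mu)\ge3$, then $\gamma=1/2$.
\end{theorem}

Arrays that need not come from a sample behave differently. Let ${\cal A}_n(\beta)$ be the set of arrays with $|e_{ij}|\le1$ and $\var_\pi U\ge\beta n$.

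\begin{theorem}\label{arrays}
{\rm (a)} For every $\beta>0$ there is a finite $k$ such that $\delta\ge n^{-k}$ for all $n$ and all arrays in ${\cal A}_n(\beta)$.

\noindent{\rm (b)} For every $k$ there is a $\beta>0$ such that, for all large even $n$, some array in ${\cal A}_n(\beta)$ has $\delta\le n^{-k}$.
\end{theorem}

We do not determine the best $a_0$, or how the exponent in Theorem \ref{arrays}(a) depends on $\beta$.

\section{Proof of Theorem \ref{main}}

Put $m=n/2$ and $S=U/2$, so that $S$ counts each pair once. Let $M(z)=E_\pi e^{zS}$, and let $K_j$ be the $j$th cumulant of $S$ under $P_\pi$. Section \ref{fixed} compares $\delta$ with the $K_j$, and Section \ref{sample} studies the $K_j$ as functions of the data. Part (a) of the theorem is proved in Section \ref{lower} and part (b) in Section \ref{example}. The value of $C$ may change from line to line, but never depends on $n$.

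\subsection{Cumulants for a Fixed Array}\label{fixed}

The hafnian of a symmetric matrix $(z_{ij})$ is $\sum_{\pi\in\Pi_n}\prod_{i<\pi(i)}z_{i\pi(i)}$. We use Theorem 2.2 of Barvinok (2017): for each $0\le\eta<1$ there is an $\eta'>0$, independent of $n$, such that the hafnian is nonzero whenever $|1-\Re z_{ij}|\le\eta$ and $|\Im z_{ij}|\le\eta'$ for all $i,j$.

\begin{lemma}\label{zeros}
Let $|e_{ij}|\le D$ and $H>0$. There is an $\eps=\eps(D,H)>0$ such that $\Lambda=n^{-1}\log M$, with $\Lambda(0)=0$, is analytic on $\{|\Re z|<H,\ |\Im z|<\eps\}$, and there $\Re\Lambda(z)\le D|\Re z|/2$. Moreover $|K_j|\le j!\,C^jn$ for all $j\ge1$, with $C=C(D)$.
\end{lemma}

\pf $M(z)$ is a positive multiple of the hafnian of $(e^{ze_{ij}-DH})$. On the rectangle these entries have modulus in $[e^{-2DH},1]$ and argument at most $D\eps$ in absolute value. So $M\ne0$ there if $\eps$ is small. The bound on $\Re\Lambda$ follows from $|S|\le Dn/2$. The Borel--Carath\'eodory and Cauchy inequalities on a disc about $0$ give the bound on $K_j$. $\Box$

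\medskip
The next lemma is a routine use of such bounds; see D\"oring, Jansen and Schubert (2022) for the method.

\begin{lemma}\label{compare}
Let $|e_{ij}|\le D$, $K_2\ge\beta n>0$ and $k\ge3$, and set
$$
\rho=\sum_{j=3}^k\frac{|K_j|}{K_2^{j/2}},\qquad J=\int_{n^{-2/5}}^{n^k}|M(it)|\,\frac{dt}{t}.
$$
There are $a_k>0$, depending only on $k$, and $C,n_0$, depending only on $D,\beta,k$, such that for $n\ge n_0$
$$
a_k\rho-Cn^{-(k-1)/2}\le\delta\le C\rho+Cn^{-(k-1)/2}+J .
$$
\end{lemma}

\pf Let $\phi(u)=E_\pi e^{iuW}$ and $p(u)=\sum_{j=3}^kK_jK_2^{-j/2}(iu)^j/j!$. By Lemma \ref{zeros}, for $|u|\le n^{-2/5}K_2^{1/2}$,
$$
\phi(u)=e^{-u^2/2+p(u)+Q(u)},\qquad |Q(u)|\le C|u|^{k+1}n^{-(k-1)/2},
$$
and $|p|+|Q|\le Cn^{-1/5}$. On this range $|\phi-e^{-u^2/2}|\le2(|p|+|Q|)e^{-u^2/2}$. Esseen's smoothing inequality with cutoff $n^kK_2^{1/2}$ gives the upper bound.

For $|u|\le1$ we have
$$
\phi(u)-e^{-u^2/2}=e^{-u^2/2}p(u)+O(\rho^2+n^{-(k-1)/2}).
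$$
Choose smooth functions $\chi_3,\dots,\chi_k$ supported in $[-1,1]$ with $\int\chi_j(u)e^{-u^2/2}(iu)^l\,du=l!\,{\bf 1}(j=l)$ for $3\le l\le k$, and let $F_j(w)=\int\chi_j(u)e^{iuw}du$. With $Z$ standard normal,
$$
\Big|\int\chi_j(u)(\phi(u)-e^{-u^2/2})\,du\Big|=|E_\pi F_j(W)-EF_j(Z)|\le\delta\int|F_j'| .
$$
Hence $\rho\le\delta\sum_j\int|F_j'|+C\rho^2+Cn^{-(k-1)/2}$. Since $\rho=O(n^{-1/2})$, we have $C\rho^2\le\rho/2$ for large $n$, and the lower bound follows. $\Box$

\medskip
To control $J$ we use a block argument, related to the permanent and hafnian inequalities of Roos (2019). Order the indices at random and cut the list into $\lfloor n/4\rfloor$ quadruples and at most one pair. In each quadruple $(i,j,k,l)$ choose between $\{ij,kl\}$ and $\{ik,jl\}$ by a fair coin. The resulting pairing is uniform, because its law is invariant under relabelling. Averaging first over the coins,
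\begin{equation}\label{blocks}
|M(it)|\le E_{\rm order}\prod_{(i,j,k,l)}\big|\cos\big(t(e_{ij}+e_{kl}-e_{ik}-e_{jl})/2\big)\big| .
\end{equation}
For i.i.d.\ data the factors are independent given the order. Under (\ref{cramer}) there is an $a>0$ such that
$$
E|\cos(t\Delta/2)|\le\{(1+|Ee^{it\Delta}|)/2\}^{1/2}\le1-a\min(t^2,1)\quad\mbox{for all }t.
$$
Consequently
\begin{equation}\label{EJ}
EJ\le C(\log n)\exp(-an^{1/5}/8).
\end{equation}

\subsection{Cumulants as Functions of the Data}\label{sample}

Now let $e_{ij}=c(X_i,X_j)$. A symmetric kernel is {\em canonical} if it integrates to zero in each variable. For a bounded canonical kernel $g$ of two variables set
$$
L_g=\frac1{n-1}\sum_{i<j}g(X_i,X_j).
$$
We use three known facts. First, a $U$-statistic with a bounded canonical kernel of degree $r$ has $L^p$ norm at most $C_{p,r}n^{-r/2}$ times the supremum of the modulus of the kernel. Second, finitely many such statistics, each multiplied by its $n^{r/2}$, converge jointly in law to the multiple Wiener integrals of their kernels (Dynkin and Mandelbaum 1983). Third, a nonconstant finite sum of multiple Wiener integrals has a density (Shigekawa 1980). For a related use of the Hoeffding decomposition, for permanents of kernel matrices, see Harchaoui, Liu and Pal (2024).

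\begin{lemma}\label{hoeffding}
Let $c$ be bounded and $j\ge1$. The Hoeffding decomposition of $K_j$ has the form $\sum_{r=0}^{2j}K_j^{(r)}$, and the following hold.

\noindent{\rm (a)} $\|K_j^{(r)}\|_p=O(n^{1-r/2})$ for all $p<\infty$, and $\|K_j^{(2)}-L_g\|_2\to0$ for some bounded canonical $g$.

\noindent{\rm (b)} Either $K_j=0$ a.s.\ for all large $n$, or there is an integer $l\le2$ such that $E|K_j|\asymp\|K_j\|_2\asymp n^{l/2}$ and $n^{-l/2}K_j$ converges in law to an a.s.\ nonzero limit.
\end{lemma}

\pf Expand $K_j$ by multilinearity in the indicators of the pairs. Any $l$ given disjoint pairs all occur with probability $1/\{(n-1)(n-3)\cdots(n-2l+1)\}$. So for $n\ge2j$, $K_j/n$ is a $U$-statistic of degree $2j$ whose kernel $g_n$ is a linear combination of finitely many fixed bounded symmetric kernels, with coefficients rational in $n$.

By Lemma \ref{zeros}, $|K_j/n|\le C$ for all values of the data. Therefore $|\int g_n\,d\nu^{\otimes2j}|\le C$ for every probability measure $\nu$. Let $\nu_I$ be the sum of unit masses at the points $x_i$, $i\in I$. The polarization identity
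$$
(2j)!\,g_n(x_1,\dots,x_{2j})=\sum_{I\subset\{1,\dots,2j\}}(-1)^{|I|}\int g_n\,d\nu_I^{\otimes2j}
$$
shows that the $g_n$ are uniformly bounded, and hence so are their canonical projections $g_{n,r}$. As $K_j^{(r)}$ is $n\binom{2j}{r}$ times the $U$-statistic with kernel $g_{n,r}$, the moment bound follows.

For each $r$ the $g_{n,r}$ lie in a fixed finite-dimensional subspace of $L^\infty(\mu^{\otimes r})$, with coordinates that are bounded rational functions of $n$. So either they vanish, or $g_{n,r}=n^{-d_r}(g_r^*+O(1/n))$ with $g_r^*\ne0$ and $d_r\ge0$ an integer. In particular $g_{n,2}$ converges, which completes (a).

For (b), let $l/2$ be the largest of the numbers $1-d_r-r/2$. Then $n^{-l/2}K_j$ is bounded in every $L^p$. It converges in law to a nonzero constant or to a nonconstant finite sum of multiple Wiener integrals, and (b) follows. $\Box$

\medskip
Replacing $c$ by a positive multiple of the kernel $h$ in (\ref{h}) changes neither $W$ nor the validity of (\ref{cramer}). Through the end of Section \ref{lower} we therefore take $e_{ij}=h(X_i,X_j)$ with $Eh^2=1$. For kernels of two variables, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\mu\otimes\mu)$, and $(g_1\circ g_2)(x,y)=Eg_1(x,X_1)g_2(X_1,y)$. Powers are pointwise. Define $s$ and the canonical kernel $q$ by
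$$
s(x)=Eh(x,X_1)^2-1,\qquad h(x,y)^2=1+s(x)+s(y)+q(x,y),
$$
and put
$$
b=h\circ h,\qquad \tau=Es(X_1)^2,\qquad \theta=\|b\|^2,\qquad T=Eh^4-3-6\tau .
$$
If $\lambda_i$ are the eigenvalues of the integral operator with kernel $h$, then $\sum\lambda_i^2=1$, $\ip bh=\sum\lambda_i^3$ and $\theta=\sum\lambda_i^4\le1$. Also
\begin{equation}\label{qnorm}
\|q\|^2=Eh^4-1-2\tau=T+2+4\tau .
\end{equation}

\begin{lemma}\label{identities}
Let $R=h^3-3(1+s(x)+s(y))h-6\,q\circ h+6\,b\circ h$. For every bounded canonical $g$,
\begin{align}
EK_3&=\tfrac{n-3}2\,Eh^3+2\ip bh+o(1),\label{ida}\\
E(K_3L_g)&=\tfrac12\ip Rg+o(1),\label{idb}\\
EK_4+4E(K_3L_h)&=\tfrac{n-3}2\,T-6\tau-3(1-\theta)+o(1).\label{idc}
\end{align}
\end{lemma}

\pf Let $M_j=E_\pi S^j$. Then $M_1=K_1=L_h$ and
$$
M_2=m+Y+L_q+V,\qquad Y=\sum_is(X_i),\qquad V=\frac{\sum e_{ij}e_{kl}}{(n-1)(n-3)},
$$
where the last sum is over ordered pairs $(\{i,j\},\{k,l\})$ of disjoint pairs. The four terms of $M_2$ have Hoeffding degrees $0,1,2,4$, so they are orthogonal.

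A product of canonical kernels has mean zero if some index appears only once. Regarding pairs of indices as edges, the terms of leading order that remain are double edges, triangles and quadrilaterals. Counting them gives
\begin{align*}
E(L_{g_1}L_{g_2})&=\tfrac m{n-1}\ip{g_1}{g_2},\\
E(L_{g_1}L_{g_2}L_{g_3})&\to\ip{g_1\circ g_2}{g_3},\\
E(YL_hL_g)&\to\tfrac12\ip{(s(x)+s(y))h}{g},\\
E(L_h^3L_g)&\to\tfrac34\ip hg+3\ip{b\circ h}g,\\
E(VL_hL_g)&\to\tfrac12\ip hg+\ip{b\circ h}g,\qquad EV^2\to\tfrac12+\theta .
\end{align*}
For instance, in the last line $V$ has about $n^4/4$ terms. The four indices of a term can be covered a second time by six ordered pairs of edges, of which two give double edges and four give a quadrilateral. In the line before it, there are about $n^4/8$ quadrilaterals, each with $4!$ orderings of its edges.

Let $S_0=\sum_{i=1}^mh(X_{2i-1},X_{2i})$, a sum of i.i.d.\ variables. By exchangeability, $E(M_jF)=E(S_0^jF)$ for every bounded symmetric statistic $F$. Thus $EM_3=mEh^3$. Since $K_3=M_3-3M_2L_h+2L_h^3$ and $\ip qh=Eh^3$, we obtain (\ref{ida}).

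Next, $E\{S_0^3g(X_i,X_j)\}=0$ unless $\{i,j\}$ is one of the pairs of $S_0$. Indeed, a nonzero term would otherwise need two factors from the pair containing $i$ and two from the pair containing $j$. Hence
$$
E(M_3L_g)=\tfrac m{n-1}\big\{\ip{h^3}g+3(m-1)\ip hg\big\}.
$$
Subtracting $3mE(L_hL_g)$ leaves $\frac12\ip{h^3-3h}g+o(1)$. The rest of $E(K_3L_g)$ is $-3E\{(Y+L_q+V)L_hL_g\}+2E(L_h^3L_g)$, which tends to
$$
-\tfrac32\ip{(s(x)+s(y))h}g-3\ip{q\circ h}g+3\ip{b\circ h}g .
$$
This proves (\ref{idb}).

Finally, the expression of the fourth moment in terms of cumulants can be written as $K_4+4K_3K_1=M_4-3M_2^2+2K_1^4$. Here
$$
EM_4=mEh^4+3m(m-1),\qquad EK_1^4=\tfrac34+3\theta+o(1),
$$
$$
EM_2^2=m^2+n\tau+\tfrac12\|q\|^2+\tfrac12+\theta+o(1).
$$
So the left side of (\ref{idc}) is $mT-\frac32\|q\|^2+3\theta+o(1)$. Now use (\ref{qnorm}). $\Box$

\subsection{Normal Approximation Lower Bound}\label{lower}

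We have $EK_2=m+O(1)$. By Lemma \ref{hoeffding}(a) and Markov's inequality, the event $n/4\le K_2\le n$ fails with probability $O(n^{-3})$. Put
$$
\eta_n=\sum_{j=3}^6n^{-j/2}E|K_j| .
$$
Applying Lemma \ref{compare} with $k=6$ on this event, and using (\ref{EJ}), we get
\begin{align}
E\delta&\ge a_6\eta_n-O(n^{-5/2}),\label{low}\\
E\delta&\le C\eta_n+O(n^{-5/2})\quad\mbox{under (\ref{cramer})}.\label{up}
\end{align}
For the first assertion of Theorem \ref{main}(a) it is thus enough to bound $\liminf(n^{1/2}E|K_3|+E|K_4|)$ below by a positive absolute constant.

If $\|K_3\|_2$ does not tend to zero, this lower limit is infinite by Lemma \ref{hoeffding}(b). So assume $\|K_3\|_2\to0$, which gives $E(K_3L_h)\to0$. If $T\ne0$ the lower limit is again infinite, by (\ref{idc}). So assume also $T=0$. Since $\ip Rh=T-6\ip qb+6\theta$, equations (\ref{idb}) and (\ref{idc}) become
\begin{equation}\label{critical}
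\ip qb=\theta,\qquad -EK_4\to6\tau+3(1-\theta).
\end{equation}
It remains to bound $\eps=\tau+1-\theta$ below. We may assume $\eps\le1$. In the next paragraph all constants are absolute.

Let $\lambda$ be an eigenvalue of $h$ of largest modulus, with unit eigenfunction $\xi$. Then $\lambda^2\ge\theta\ge1-\eps$, so
$$
\|h-{\rm sgn}(\lambda)\,\xi\otimes\xi\|^2=2-2|\lambda|\le2\eps,\qquad
\|b-\xi\otimes\xi\|^2=\theta-2\lambda^2+1\le\eps .
$$
By Bessel's inequality the function $1+s-\lambda^2\xi^2$ is nonnegative, and its mean is $1-\lambda^2$. Hence $E|\xi^2-1|\le\sqrt\tau+2(1-\lambda^2)\le3\sqrt\eps$. Let $\zeta=\pm1$ be the sign of $\xi$. As $(\xi-\zeta)^2\le|\xi^2-1|$, both ${\rm sgn}(\lambda)h$ and $b$ are within $C\eps^{1/4}$ of $\zeta\otimes\zeta$ in $L^2$. In particular $E|q|\le E|h^2-1|+2\sqrt\tau\le C\eps^{1/4}$. Since $\|q\|^2\le6$ by (\ref{qnorm}), the first relation in (\ref{critical}) gives
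$$
1-\eps\le\theta=\ip qb\le E|q|+\|q\|\,\|b-\zeta\otimes\zeta\|\le C\eps^{1/4}.
$$
Thus $\eps$ is at least a positive absolute constant, as required.

By Lemma \ref{hoeffding}(b) and the bound just proved,
\begin{equation}\label{gamma}
\eta_n\asymp n^{-\gamma}\quad\mbox{for some }\gamma\in\{1/2,1,3/2,2\}.
\end{equation}
Moreover, for some $3\le j\le 6$ the variable $n^{\gamma-j/2}|K_j|$ has an a.s.\ positive limit in law. By Lemma \ref{compare}, $n^\gamma\delta\ge a_6n^{\gamma-j/2}|K_j|-o(1)$ with probability tending to one. This gives the second assertion of Theorem \ref{main}(a). $\Box$

\subsection{A Proximity Function Attaining the Bound}\label{example}

Let $\mu$ be uniform on $\T$ and $c(x,y)=f(x-y)$, with $f$ bounded and even. Integrals, convolutions and Fourier coefficients on $\T$ are taken with respect to $\mu$. Let $\kappa_j(f)$ be the $j$th cumulant of $f(X_1)$.

\begin{lemma}\label{circle}
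{\rm (a)} For each $j$, $K_j^{(1)}=0$ and $\|K_j-m\kappa_j(f)\|_2=O(1)$.

\noindent{\rm (b)} If $f$ is piecewise absolutely continuous and $f'$ is not almost everywhere zero, then {\rm (\ref{cramer})} holds.
\end{lemma}

\pf (a) By rotation invariance $E(K_j|X_1)$ is constant, so $K_j^{(1)}=0$. Lemma \ref{hoeffding}(a) then gives $\|K_j-EK_j\|_p=O(1)$ for all $p<\infty$. Unconditionally, $S$ is a sum of $m$ independent copies of $f(X_1)$. By the law of total cumulance (Brillinger 1969), $m\kappa_j(f)-EK_j$ is a fixed finite sum of joint cumulants, of order at least two, of $K_1,\dots,K_{j-1}$. Such cumulants are unchanged by centering, so they are $O(1)$.

(b) The function $f'$ is odd, so it is not almost everywhere constant. Hence the derivative of $\Delta$ in its first variable, $f'(X_1-X_2)-f'(X_1-X_3)$, is nonzero with positive probability. An absolutely continuous function has zero derivative almost everywhere on the preimage of a null set. Therefore the law of $\Delta$ restricted to this event is absolutely continuous. $\Box$

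\medskip
We use the following consequence of Brouwer's theorem, here and in Section 4. Suppose that a smooth map $G$ of $\mathbb{R}^d$ into itself has a zero at which its Jacobian is nonsingular. Then there is a closed ball $\Omega$ about that point such that every continuous map which is uniformly close enough to $G$ on $\Omega$ has a zero in $\Omega$. We call $\Omega$ a {\em stable ball} for $G$.

\begin{lemma}\label{construction}
There is a bounded, even, piecewise absolutely continuous $f$, with $f'$ not almost everywhere zero, such that $q=f^2-1$ and $r=6f*q-6f*f*f$ satisfy
\begin{gather}
f^3-3f=r,\label{cubic}\\
\int f=\int q=\sum_k\hat f(k)^3=\int fr=\int qr=0.\label{five}
\end{gather}
\end{lemma}

\pf We let $f$ switch rapidly among the three roots of (\ref{cubic}). The proportions in which the roots are used vary slowly along $\T$, and depend on five parameters which are finally adjusted to obtain (\ref{five}).

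{\em Step 1: The parameters.} For $\omega\in\mathbb{R}^5$ let $A_k$ and $B_k$ be even in $k$, zero for $|k|>4$, and given by
$$
\begin{array}{c|ccccc}
k&0&1&2&3&4\\ \hline
A_k&\omega_1&1+\omega_3&1&-1&-1\\
B_k&\omega_2&\omega_4&1+\omega_5&0&-1
\end{array}
$$
The polynomial map
$$
G(\omega)=\Big(A_0,\ B_0,\ \sum A_k^3,\ \sum A_k^2B_k,\ \sum A_kB_k^2\Big)
$$
vanishes at $0$, and its linear part $(\omega_1,\omega_2,6\omega_3,2\omega_4+2\omega_5,4\omega_5)$ is invertible. Fix a stable ball $\Omega$. Below $\omega\in\Omega$, $\eps>0$ is small, and the constants $C$ do not depend on $\omega$, on $\eps$ or on the integer $N$ introduced next.

{\em Step 2: The choice of root.} Let $A(x)=\sum A_ke^{ikx}$, $B(x)=\sum B_ke^{ikx}$ and
$$
p_\pm=\frac{1+\eps B}6\pm\frac{\eps A}{2\sqrt3}.
$$
Let $u(x)\in[-\frac12,\frac12)$ be congruent to $N\cos x$ modulo $1$, and set
$$
\sigma={\bf 1}\big(u>\tfrac12-p_+\big)-{\bf 1}\big(u<-\tfrac12+p_-\big),\qquad f_0=\sqrt3\,\sigma,\qquad q_0=f_0^2-1 .
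$$
The function $\sigma$ is even. A nonconstant trigonometric polynomial takes each value finitely often. So $\sigma$ has finitely many jumps, and $\omega\mapsto\sigma$ is continuous into $L^2$.

For each integer $l\ne0$, the Fourier coefficients of $e^{2\pi ilN\cos x}$ are $O(N^{-1/3})$ uniformly in the frequency, by van der Corput's lemma. It follows that, as $N\to\infty$, the Fourier coefficients of $F(x,u(x))$ converge uniformly to those of $\int_{-1/2}^{1/2}F(x,v)\,dv$. This holds first for trigonometric polynomials $F$ on $\T\times\mathbb{R}/\mathbb{Z}$, and then, by approximation from above and below, for Riemann integrable $F$. For the indicators defining $\sigma$ the convergence is also uniform in $\omega$, since $p_\pm$ are uniformly continuous in $\omega$ and finitely many approximants suffice for a given accuracy.

Now $\sqrt3(p_+-p_-)=\eps A$ and $3(p_++p_-)-1=\eps B$. We may therefore fix $N=N(\eps)$ so large that $|\hat f_0(k)-\eps A_k|\le\eps^6$ and $|\hat q_0(k)-\eps B_k|\le\eps^6$ for all $k$ and $\omega$. These differences are bounded in $\ell^2$, so
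\begin{equation}\label{l3}
\|\hat f_0-\eps\hat A\|_{\ell^3}+\|\hat q_0-\eps\hat B\|_{\ell^3}\le C\eps^2 .
\end{equation}
Let $\bar f,\bar q$ be defined like $f_0,q_0$, with the same $N$ but with $p_\pm=1/6$. Then $\bar f(x+\pi)=-\bar f(x)$ almost everywhere. Thus $\bar f$ has only odd frequencies and $\bar q$ only even ones. Also $f_0=\bar f$ unless $||u|-1/3|\le C\eps$. Taking $N$ large enough, we have in addition
\begin{equation}\label{bar}
\bar f*\bar q=0,\qquad \|f_0-\bar f\|_2+\|q_0-\bar q\|_2\le C\sqrt\eps .
\end{equation}

{\em Step 3: Equation {\rm (\ref{cubic})}.} For $|y|\le1$ the equation $t^3-3t=y$ has three real roots $t_{-1}(y)<t_0(y)<t_1(y)$. They are smooth, have nonvanishing derivatives, and equal $-\sqrt3,0,\sqrt3$ at $y=0$. Let ${\cal R}$ be the closed subset of $L^2$ consisting of the real even functions $r$ with $\|r\|_\infty\le1$ and $\|r\|_2\le\eps$. For $r\in{\cal R}$ put
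$$
f(x)=t_{\sigma(x)}(r(x)),\qquad q=f^2-1,\qquad \Psi(r)=6f*(q-f*f).
$$
Since $|f-f_0|+|q-q_0|\le C|r|$, (\ref{l3}) gives
\begin{equation}\label{l3b}
\|\hat f-\eps\hat A\|_{\ell^3}+\|\hat q-\eps\hat B\|_{\ell^3}\le C\eps^2+C\|r\|_2 .
\end{equation}
In particular $\hat f$ and $\hat q$ have norm at most $C\eps$ in $\ell^p$ for $3\le p\le\infty$. The Fourier coefficients of $\Psi(r)$ are $6\hat f(\hat q-\hat f^2)$, so $\|\Psi(r)\|_2\le C\eps^2$. By (\ref{bar}) and the Cauchy--Schwarz inequality,
$$
\|\Psi(r)\|_\infty\le6\|f*q-\bar f*\bar q\|_\infty+6\|\hat f\|_{\ell^3}^3\le C\sqrt\eps .
$$
For two choices $(\omega,r)$ and $(\tilde\omega,\tilde r)$, Parseval's identity gives
$$
\|\Psi(r)-\tilde\Psi(\tilde r)\|_2\le C\eps\|f-\tilde f\|_2\le C\eps\big(\|r-\tilde r\|_2+\|\sigma-\tilde\sigma\|_2\big).
$$
So for small $\eps$ the map $\Psi$ is a contraction of ${\cal R}$. Its fixed point $r$, and the corresponding $f$ and $q$, depend continuously on $\omega$ in $L^2$. They satisfy (\ref{cubic}), and $\|r\|_2\le C\eps^2$.

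{\em Step 4: Equations {\rm (\ref{five})}.} At the fixed point the right side of (\ref{l3b}) is at most $C\eps^2$, and
$$
\int fr=6\sum(\hat f^2\hat q-\hat f^4),\qquad \int qr=6\sum(\hat f\hat q^2-\hat f^3\hat q).
$$
By H\"older's inequality, uniformly on $\Omega$,
$$
\Big(\frac{\int f}{\eps},\ \frac{\int q}{\eps},\ \frac{\sum\hat f^3}{\eps^3},\ \frac{\int fr}{6\eps^3},\ \frac{\int qr}{6\eps^3}\Big)=G(\omega)+O(\eps).
$$
The left side is continuous in $\omega$, so for small $\eps$ it has a zero in $\Omega$. Fix such a zero.

{\em Step 5: Regularity.} The fixed point is the $L^2$ limit of the iterates $r^{[0]}=0$, $r^{[l+1]}=\Psi(r^{[l]})$. Suppose that $r^{[l]}$ has a distributional derivative in $L^2$. Then the distributional derivative of $t_\sigma(r^{[l]})$ is $t_\sigma'(r^{[l]})(r^{[l]})'$ plus an atomic measure of total variation at most $CN_\sigma$, where $N_\sigma$ is the number of jumps of $\sigma$. The other factor in the convolution defining $\Psi$ is bounded, and its Fourier coefficients are at most $C\eps$ in modulus. Therefore
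$$
\|(r^{[l+1]})'\|_2\le C\eps\|(r^{[l]})'\|_2+CN_\sigma .
$$
For small $\eps$ these norms stay bounded, so $r$ has an absolutely continuous version. With this version $f$ is piecewise absolutely continuous, and $f'=t'_\sigma(r)r'$ almost everywhere. Finally $\hat r(4)=6\eps^2+O(\eps^3)\ne0$, so $r'$ and $f'$ are not almost everywhere zero. $\Box$

\medskip
To prove Theorem \ref{main}(b), take this $f$. By (\ref{five}) it has mean $0$ and variance $1$, and $\int r=0$. Multiplying (\ref{cubic}) by $1$, $f$ and $f^2$ and integrating gives $\int f^3=0$, $\int f^4=3$ and $\int f^5=0$. Thus $\kappa_4(f)=\kappa_5(f)=0$, and by Lemma \ref{circle}(a) both $\|K_4\|_2$ and $\|K_5\|_2$ are bounded.

In the notation of Lemma \ref{identities} we have $h(x,y)=f(x-y)$, $s=0$ and $\ip bh=\sum\hat f^3=0$, while (\ref{cubic}) says exactly that $R=0$. We check that each Hoeffding component of $K_3$ tends to zero in $L^2$. For degree $0$ this is (\ref{ida}), for degree $1$ it is Lemma \ref{circle}(a), and for degrees at least $3$ it is Lemma \ref{hoeffding}(a). For degree $2$, let $g$ be the kernel given by Lemma \ref{hoeffding}(a). Then $E(K_3L_g)\to\frac12\|g\|^2$, and (\ref{idb}) forces $g=0$.

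So $\|K_3\|_2\to0$, and Lemma \ref{hoeffding}(b) improves this to $\|K_3\|_2=O(n^{-1/2})$. As $K_6=O(n)$, we conclude that $\eta_n=O(n^{-2})$. Lemma \ref{circle}(b) and (\ref{up}) finish the proof. $\Box$

\section{Proof of Theorem \ref{rates}}

That $E\delta\asymp n^{-\gamma}$ with $\gamma\in\{1/2,1,3/2,2\}$ follows from (\ref{low}), (\ref{up}) and (\ref{gamma}). The value $2$ was obtained in Section \ref{example}.

If $c$ is positive definite then all $\lambda_i\ge0$, so $\ip bh=\sum\lambda_i^3>0$. By (\ref{ida}), $\liminf|EK_3|>0$ whether or not $Eh^3=0$. Hence $\gamma\le3/2$.

Suppose $c$ is strictly positive definite. The eigenfunctions $\xi_i$ of $h$ with $\lambda_i>0$ are then an orthonormal basis of the mean zero functions, and they are bounded because $h$ is. Expanding the three factors of $h^3$ in $L^2$, one at a time,
$$
Eh^3=\sum_{i,j,k}\lambda_i\lambda_j\lambda_k\Big(\int\xi_i\xi_j\xi_k\,d\mu\Big)^2 .
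$$
If this were zero, every product $\xi_i\xi_j$ would be constant. When $\dim L^2(\mu)\ge3$ there are at least two such eigenfunctions, and we would have $\xi_1^2=\xi_2^2=1$ and $\xi_1\xi_2=0$, which is impossible. So $Eh^3>0$, and $\gamma=1/2$ by (\ref{ida}).

This applies to Example 1. There $\Delta$ is a nonconstant, continuous, piecewise linear function on $[0,1]^4$, so (\ref{cramer}) holds. For $\psi$ of mean zero,
$$
-\int_0^1\!\!\int_0^1|x-y|\psi(x)\psi(y)\,dx\,dy=2\int_0^1\Big(\int_0^x\psi\Big)^2dx ,
$$
so $c$ is strictly positive definite.

For Examples 2 and 3 let $f_t(x)=\cos x+t(\cos3x+\cos5x)$, $0\le t\le1$. The kernel $f_t(x-y)$ is positive definite, and it satisfies (\ref{cramer}) by Lemma \ref{circle}(b). Since $f_t(x+\pi)=-f_t(x)$, the odd cumulants of $f_t$ vanish. The ratio $\int f_t^4/(\int f_t^2)^2$ equals $3/2$ at $t=0$ and $73/18$ at $t=1$. Lemma \ref{circle}(a) thus gives $\gamma=1$ at $t=0$. For some $t\in(0,1)$ the ratio is $3$, so that $\kappa_4(f_t)=0$. The same lemma then gives $\gamma\ge3/2$, and hence $\gamma=3/2$. $\Box$

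\section{Proof of Theorem \ref{arrays}}

(a) Suppose that for each $l$ there is an array in ${\cal A}_{n_l}(\beta)$ with $\delta<n_l^{-l}$. Since always $\delta\ge1/(2|\Pi_n|)$, we have $n_l\to\infty$. For each fixed $j\ge3$, Lemma \ref{compare} with $k=j$ shows that $K_j=O(n_l^{1/2})$ along this sequence.

Take $H>4/\beta$ in Lemma \ref{zeros}. The functions $\Lambda$ vanish at $0$ and have real parts bounded above on a fixed rectangle. By Montel's theorem a subsequence converges there locally uniformly. All Taylor coefficients of the limit beyond the second are zero. So the limit is $az+vz^2/2$, where $v=\lim K_2/n_l\ge\beta/4$. But $\Lambda(x)+\Lambda(-x)\le x$ for $0<x<H$. Thus $vx\le1$ for all such $x$, contradicting the choice of $H$.

(b) Fix $k\ge3$. By Gauss--Hermite quadrature there are distinct points $y_0,\dots,y_k$ and positive probabilities $w_0,\dots,w_k$ which reproduce the first $k$ standard normal moments. Partition $\T$ into symmetric sets $I_0,\dots,I_k$ of measures $w_0,\dots,w_k$, with $I_0$ an arc centered at $0$. For $\omega\in\mathbb{R}^k$ let $f_\omega(x)=y_0+\eps\cos x$ on $I_0$, and $f_\omega(x)=\omega_l$ on $I_l$ for $l\ge1$. Put
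$$
G_\eps(\omega)=(\kappa_1(f_\omega),\dots,\kappa_k(f_\omega))-(0,1,0,\dots,0).
$$
The map $G_0$ vanishes at $(y_1,\dots,y_k)$. The Jacobian of the moments at this point is $(jw_ly_l^{j-1})_{j,l}$, which is nonsingular by Vandermonde's formula, and the passage from moments to cumulants is triangular with unit diagonal. Fix a stable ball $\Omega$ for $G_0$, and then a small $\eps>0$.

Let $e_{ij}=f_\omega(X_i-X_j)$, with the $X_i$ independent and uniform on $\T$. By Lemma \ref{circle}(a), $K_j/m-\kappa_j(f_\omega)\to0$ in probability for each $\omega$. This difference is a polynomial in $\omega$ of degree at most $j$, so the convergence is uniform on $\Omega$. With probability tending to one there is therefore an $\omega\in\Omega$, depending on the data, for which exactly
$$
K_2=m,\qquad K_3=\dots=K_k=0 .
$$

It remains to bound $J$ for this $\omega$. Let $I$ be an arc with $I-I\subset I_0$. In (\ref{blocks}) keep only those quadruples whose four observations lie in $I$. This replaces $\Delta$ by $\Delta\,{\bf 1}(X_1,\dots,X_4\in I)$, which does not depend on $\omega$. It is a nonconstant analytic function on $I^4$, so it satisfies Cram\'er's condition. The argument for (\ref{EJ}) now bounds $E\sup_\omega J$ by the right side of (\ref{EJ}).

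Hence for all large $n$ some choice of the data and of $\omega$ gives $K_2=m$, $\rho=0$ and $J\le n^{-k}$. By Lemma \ref{compare}, $\delta\le Cn^{-(k-1)/2}$. After division by $\sup_{\omega\in\Omega}\|f_\omega\|_\infty$ the array lies in ${\cal A}_n(\beta)$ for a $\beta>0$ depending only on $k$. Since $k$ is arbitrary, (b) follows. $\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Barvinok, A. (2017). Approximating permanents and hafnians. {\it Discrete Analysis} 2017:2. arXiv:1601.07518.
\item Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. {\it Ann. Statist.} 6, 937--1004.
\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\it Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item Brillinger, D. R. (1969). The calculation of cumulants via conditioning. {\it Ann. Inst. Statist. Math.} 21, 215--218.
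\item Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. {\it Bernoulli} 21, 335--359.
\item D\"oring, H., Jansen, S. and Schubert, K. (2022). The method of cumulants for the normal approximation. {\it Probab. Surveys} 19, 185--270.
\item Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. {\it Ann. Statist.} 11, 739--745.
\item Ghosh, S. (2009). $L^p$ bounds for a central limit theorem with involutions. arXiv:0905.1150.
\item Goldstein, L. (2005). Berry--Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. {\it J. Appl. Probab.} 42, 661--683.
\item Goldstein, L. and Rinott, Y. (2003). A permutation test for matching and its asymptotic distribution. {\it Metron} 61, 375--388. arXiv:math/0511427.
\item Hall, P. and Barbour, A. D. (1984). Reversing the Berry--Esseen inequality. {\it Proc. Amer. Math. Soc.} 90, 107--110.
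\item Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. {\it Bernoulli} 30.
\item Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. {\it Theory Probab. Appl.} 56, 403--419.
\item Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cram\'er-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.
\item Roos, B. (2019). New inequalities for permanents and hafnians and some generalizations. arXiv:1906.06176.
\item Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. {\it Teor. Veroyatnost. i Primenen.} 67, 150--175.
\item Shigekawa, I. (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. {\it J. Math. Kyoto Univ.} 20, 263--289.
\end{list}
}

\end{document}
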